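# A Sharp Square-Root Law for Scheduling Independent Frame-Based Real-Time Traffic with Few Schedules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Covering-based algorithms simplify real-time wireless scheduling by using only a short list of independent sets of the conflict graph. We ask what efficiency ratio a list of $m$ schedules can guarantee on $K$ links. In our model, each link receives at most one packet per frame of $D$ slots, due at the end of the frame. Arrivals and channel outcomes are independent, and each transmission succeeds with a fixed probability $q$. The list may depend on arrival rates and deficits, but is chosen before the frame's arrivals. We prove that the best worst-case ratio is $(1+o(1))g$, where

$$g=\sqrt{\frac{qD\ln m}{\kappa K}},\qquad \kappa=0.1619\ldots,$$

provided that $m$ is superpolynomial in $K$, $D\to\infty$, and $g\ln^2D\to0$. In this range, disjoint cliques are asymptotically the worst graph. For general Markov traffic and fading, we show that the coloring-based algorithm of Tsanikidis and Ghaderi has ratio at least $1/\chi$ with $\chi$ colors. For fixed $\chi$, no fixed list of $e^{o(K)}$ schedules has an asymptotically better guarantee.

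## I. Introduction

A real-time wireless scheduler must deliver a prescribed fraction of each link's packets before they expire. For frame-based traffic, it is optimal to maximize the deficit-weighted deliveries in every frame [3], [4]. Other policies are measured by their *efficiency ratio*, the fraction of the optimal rate region that they support [2], [5]. Tsanikidis and Ghaderi [1] obtained a ratio above $1/2$ for Markov traffic and fading by randomizing over all maximal schedules, of which there may be exponentially many.

They also gave two variants that use a short list of schedules. The first uses the $\chi$ classes of a coloring and guarantees $1/(2\chi-1)$. The second splits the links into $z$ parts and lists the maximal independent sets of each part. It guarantees about $1/(2z)$ with a list of size $m=ze^{\Theta(K/z)}$ in the worst case, which is a ratio of order $(\ln m)/K$. They ask for more efficient low-complexity algorithms. How much can be gained from a better list, and a better rule for choosing from it?

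The closest earlier results concern a single slot. A result of Feige and Jozeph [6] yields an $O(\sqrt K)$-approximation of the maximum-weight independent set by a linear program of size $O(K)$, as noted in [7]. Barvinok [8] approximates any symmetric convex body in $\mathbb R^K$ within $O(\sqrt{K/k})$ by a polytope with at most $8\binom{K+k}{k}$ vertices, for fixed large $k$ and large $K$. His lower bound is smaller by a factor of order $\sqrt{\ln K}$. Neither result treats deadlines or retransmissions. For random inputs, [9] studies codes that cover point patterns without interference constraints, and [10] sparsifies the ground set of a packing problem rather than its family of solutions.

We determine the trade-off for independent frame-based traffic, including its leading constant. The main difficulty is that the $D$ schedules of an optimal frame depend on one another and on all the arrivals. A random code for whole frames would need about $m^D$ entries. We show instead that suitably thinned schedules from $D$ *independent* frames fit almost entirely inside the arrival set of *one* frame. The description of a frame can then be divided among its slots.

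### A. Contributions

- **A limit for all list-based policies.** On disjoint cliques, every policy that chooses its $m$ schedules before the arrivals has ratio $O(g)$. The bound is $(1+o(1))g$ when $g\to0$ and $D\to\infty$ (Theorem 1).
- **A matching policy for every graph.** For independent links with arbitrary arrival probabilities, the ratio $(1-o(1))g$ is achievable when $m$ is superpolynomial, $g\to0$, and $g\ln^2D\to0$ (Theorem 2). This is the main result.
- **Optimality of coloring.** In the general model of [1], the guarantee $1/(2\chi-1)$ improves to $1/\chi$. For fixed $\chi$, a constant further improvement by a fixed list needs exponentially many schedules (Theorem 3).

These results concern the number of schedules. We make no claim about the time needed to build or search a list.

Our proof adapts three known techniques: Marton's coordinate-by-coordinate coupling [11], the planting and posterior sampling used in [12] to prove the spread lemma, and channel simulation by rejection sampling [13].

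### B. Notations

We write $w(S)=\sum_{l\in S}w_l$ and $[x]^+=\max\{x,0\}$. A *product set with densities* $(r_l)$ contains each link $l$ independently with probability $r_l$. Entropy $H$, mutual information $I$, and the divergence $d(y\|\beta)$ between Bernoulli laws are measured in nats.

## II. Model and Definitions

*Network.* The $K\ge2$ links are the vertices of an interference graph. A schedule is an independent set of links that hold packets.

*Traffic and Channel.* Time is divided into frames of $D$ slots. At the start of a frame, every link in a random set $A$ receives one packet, which expires at the end of the frame. The set $A$ is a product set with densities $r_l\in(0,1]$, drawn independently in each frame. Transmissions succeed with probability $q\in(0,1]$, independently across links and slots. Outcomes are reported at the end of the slot. This is a Markov traffic-fading process once the position in the frame is included in the state, as [2] allows. Only Section III-C uses the general model of [1].

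*Deficits and Efficiency.* Link $l$ requires a delivery ratio $p_l$. Each arrival adds an independent amount in $[0,1]$ with mean $p_l$ to its deficit $w_l$. Each delivery subtracts one, down to a minimum of zero. Deficit thus arrives at rate $\lambda_l=r_lp_l$ per frame.

A policy $\mu$ *supports* $\lambda$ if the time averages of the expected deficits stay bounded. Let $\Lambda_\mu$ be the set of such $\lambda$, and let $\Lambda$ be the union of these sets over all causal policies. The efficiency ratio is
$$\gamma^\star_\mu=\sup\{\gamma:\gamma\Lambda\subseteq\Lambda_\mu\}.$$

**Definition 1.** An *$m$-schedule policy* is a causal policy that selects a list of at most $m$ independent sets before seeing a frame's arrivals. In each slot of that frame, it schedules a subset of a listed set. The list may depend on the graph, the statistics, the requirements, and all previous frames.

The two fixed-list algorithms of [1] belong to this class. Policies that build new independent sets from the current buffers, such as greedy maximal scheduling, need not belong to it for small $m$.

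*Objective.* Let $\Gamma(K,D,m,q)$ be the infimum, over $K$-link graphs and arrival probabilities, of the best efficiency ratio of an $m$-schedule policy. Define
$$\kappa=\max_{0<u\le1}u\Big(\ln\frac1u-1+u\Big)=0.1619\ldots,$$
where the maximum is attained at $u_0=0.2031\ldots$. Throughout, $m\ge2$ and
$$g=\sqrt{\frac{qD\ln m}{\kappa K}},\qquad L=\ln\Big(e+\frac Dg\Big).$$

## III. Scheduling Algorithms and Main Results

### A. The Square-Root Law

**Theorem 1.** For every $q$ and $\epsilon>0$ there is a constant $C$ with the following property. For all $K,D,m$, there is a disjoint union of cliques on $K$ links, with equal arrival probabilities, on which every $m$-schedule policy has $\gamma^\star\le Cg$. If also $g\le1/C$ and $D\ge C$, then every such policy has
$$\gamma^\star\le(1+\epsilon)g.$$

**Theorem 2.** For every $q$ and $\epsilon>0$ there is a constant $C$ with the following property. Suppose that $m\ge K^C$ and $gL^2\le1/C$. Then, for every $K$-link graph and all arrival probabilities, some $m$-schedule policy has
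$$\gamma^\star\ge(1-\epsilon)g.$$

For given deficits, the list in Theorem 2 takes one of two forms. It consists either of all small independent sets, or of schedules sampled from simulated runs of the optimal rule.

**Corollary 1.** Fix $q$. If $\ln m/\ln K\to\infty$, $D\to\infty$, and $g\ln^2D\to0$, then
$$\Gamma(K,D,m,q)=(2.485\ldots+o(1))\sqrt{\frac{qD\ln m}{K}}.$$

*Proof.* The assumptions imply $g\to0$ and $gL^2\to0$. Both theorems therefore apply eventually for every $\epsilon$. ∎

**Remark 1.** The range includes $\ln m=K^a$ and $D=K^c$ for all $a,c>0$ with $a+c<1$. In the range of the corollary, a guarantee of $\gamma$ costs $\ln m\sim\kappa\gamma^2K/(qD)$. Doubling the frame length thus halves the number of bits needed to name a schedule.

**Remark 2.** The proof of Theorem 2 uses only that single links are feasible and that subsets of feasible sets are feasible. It therefore also applies to hypergraph interference constraints.

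### B. A Fixed List for All Parameters

At the price of a factor $O(\sqrt{\ln K})$, one list works for all rates and all correlations between arrivals. The construction extends the single-slot idea behind [6], [7].

**Proposition 1.** Let $1\le s\le K$ be an integer. Every graph has a fixed list of at most $K+(eK/s)^s$ independent sets with the following property. If the arrival sets are i.i.d. across frames, with any dependence between links, then some policy using this list has
$$\gamma^\star\ge\frac q3\min\Big\{1,\sqrt{sD/K}\Big\}.$$

Take $s=\min\{K,\lfloor\ln m/(3\ln K)\rfloor\}$. Together with Theorem 1, this determines $\Gamma$ within a factor $O(\sqrt{\ln K})$ for fixed $q$, all $K,D$, and all $m\ge K^3$.

### C. Coloring Under General Traffic and Fading

In the general model of [1], arrivals, deadlines, and success probabilities $q_l(t)$ follow a finite irreducible Markov chain. The scheduler sees $q_l(t)$ before acting.

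**Theorem 3.**

1. With a proper $\chi$-coloring, the coloring-based algorithm of [1] has $\gamma^\star\ge1/\chi$ under every such process.
2. Let $\chi$ divide $K$, let $\ln m\le K/\chi^2$, and fix any packet deadline. On $K/\chi$ disjoint cliques of size $\chi$, there is an i.i.d. traffic-fading process with that deadline for which every policy confined to a fixed list of $m$ independent sets has
$$\gamma^\star\le\frac1\chi+2\sqrt{\frac{\ln m}K}.$$

**Remark 3.** For bipartite graphs, the guarantee $1/3$ in [1] becomes $1/2$, which is asymptotically optimal for fixed lists of subexponential size. Taking $\chi$ near $\sqrt{K/\ln m}$ gives a bound of order $\sqrt{(\ln m)/K}$ for every deadline. The gain of $\sqrt D$ in Theorem 2 therefore does not extend to all Markov processes.

## IV. Analysis Techniques and Proofs

We begin with two tools that several proofs share.

*One-Frame Values.* For weights $w\ge0$, let $V(w)$ be the largest expected weight that a causal rule can deliver in one frame. Let $V_{\mathcal L}(w)$ be the same maximum for rules confined to a list $\mathcal L$.

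Call a set *coverable* if it is a union of $D$ independent sets. Let $F(A)$ be the largest weight of a coverable subset of $A$. The set of delivered packets is coverable, and all links of a coverable subset of $A$ can be attempted once within the frame. Hence
$$q\,\mathbb EF\le V(w)\le\mathbb EF. \tag{1}$$

**Lemma 1.** Suppose that for every $w\ge0$ there is a list $\mathcal L(w)$ of size at most $m$ with $V_{\mathcal L(w)}(w)\ge\gamma V(w)$. Then an $m$-schedule policy using these lists has efficiency ratio at least $\gamma$. Arrivals need not be independent across links.

*Proof.* Every $\lambda\in\Lambda$ satisfies $w\cdot\lambda\le V(w)$ for all $w\ge0$. Otherwise, a weighted sum of expected deficits would grow linearly.

At the start of a frame, let $w$ be the deficit vector and use a rule attaining $V_{\mathcal L(w)}(w)$. Let $\lambda\in\gamma'\Lambda$ with $\gamma'<\gamma$. The expected change of $\frac12\sum_lw_l^2$ over the frame is at most
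$$K/2+w\cdot\lambda-\gamma V(w)\le K/2-(\gamma-\gamma')V(w).$$
Since $V(w)\ge q\max_lr_lw_l$, summing over frames bounds the time-averaged expected deficits. ∎

*Largest Overlap.* Suppose that each of $Z_1,\dots,Z_m$ is binomial with at most $n$ trials and success probability $r$. They may be dependent. For $t>0$, Jensen's inequality gives $e^{t\mathbb E\max Z_i}\le\sum_i\mathbb Ee^{tZ_i}$, and so
$$\mathbb E\max_iZ_i\le\frac{\ln m+nr(e^t-1)}t. \tag{2}$$

### A. Proof of Theorem 1: Disjoint Cliques

Since $\gamma^\star\le1$, it suffices to treat small $g$. In this proof, $o(1)$ refers to $g\to0$ with $q$ fixed.

Give every link arrival probability $r=u_0g$. Form $n=\lfloor K/s\rfloor$ cliques of size $s=\lceil qD/r\rceil$. The remaining links are isolated and have zero requirement, and we ignore them. Both $qD/r$ and $Kr/(qD)=u_0\ln m/(\kappa g)$ tend to infinity. Therefore
$$\frac{\ln m}{n}=(1+o(1))\frac{\kappa g}{u_0}.$$

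A listed set contains at most one link per clique, and the list is independent of $A$. Apply (2) with $e^t=1/u_0$. The expected largest overlap of a listed set with $A$ is at most
$$(1+o(1))\,ng\,\frac{\kappa/u_0+1-u_0}{\ln(1/u_0)}=(1+o(1))ng.$$
An $m$-schedule policy thus delivers at most $(1+o(1))qDng$ packets per frame in expectation.

An unrestricted policy can serve the packets of each clique in a uniformly random order, repeating each until it succeeds. A clique then delivers $v=\mathbb E\min\{X,Y\}$ packets on average, where $X\sim\mathrm{Bin}(s,r)$ and $Y\sim\mathrm{Bin}(D,q)$ are independent. By symmetry, every common rate below $v/s$ is supportable. It follows that
$$\gamma^\star\le(1+o(1))\,g\,\frac{qD}{v}.$$

Since $\mathbb EX\ge\mathbb EY$, for $r\le q$ we have
$$v\ge qD-\tfrac12\sqrt{\operatorname{Var}X+\operatorname{Var}Y}\ge qD-\sqrt{qD}.$$
This proves the claim for large $D$, and gives $qD/v\le2$ when $qD\ge4$. When $qD<4$, use $v\ge\Pr[X\ge1]\Pr[Y\ge1]\ge(1-e^{-q})q$. ∎

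### B. Proof of Theorem 2: Sampled Lists

Fix $\epsilon\le1/100$. By Lemma 1 and a rescaling of $\epsilon$, it suffices to find, for every $w$ with $V(w)=1$, a list with
$$|\mathcal L|\le m,\qquad V_{\mathcal L}(w)\ge(1-22\epsilon)g. \tag{3}$$

Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $\epsilon$ and $q$. The notation $o(\cdot)$ refers to $C\to\infty$, uniformly in all other parameters. For large $C$, the hypotheses and the identity $qD\ln m=\kappa g^2K$ give
$$g\le1/C,\qquad C^2\le g^{-2}\le K,\qquad D\le K,\qquad \ln C\le L\le2\ln K. \tag{4}$$

#### Step 1: Removing heavy links and rare links

Let $s=\lfloor\ln m/(4L)\rfloor$, and let $\mathcal L_0$ consist of all independent sets with at most $s$ links. By (4), $s\ge\ln m/(8L)$ and $s\le K$. Hence
$$\frac{eK}{s}\le\frac{8eLD}{\kappa g^2}\le e^{4L},\qquad|\mathcal L_0|\le(eK/s)^s\le m.$$
If $V_{\mathcal L_0}(w)\ge g$, then (3) holds. Assume from now on that $V_{\mathcal L_0}(w)<g$.

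**Lemma 2.** There are $\theta=O(L/(gK))$ and $r_0=\Omega(g/L)$ such that an optimal rule delivers expected weight at least $1-5\epsilon$ on
$$\mathcal K'=\{l:w_l\le\theta,\ r_l\ge r_0\}.$$

*Proof.* Put $h=\lfloor\epsilon q/g\rfloor$ and $n=hsD$, so that $n=\Omega(gK/L)$. Let $F_n(A)$ be the largest weight of a coverable subset of $A$ with at most $n$ links. Such a subset splits into at most $D+n/s=(h+1)D$ members of $\mathcal L_0$. Sending the $D$ heaviest pieces shows that $q\,\mathbb EF_n/(h+1)\le V_{\mathcal L_0}(w)<g$. Thus $\mathbb EF_n\le2\epsilon$.

Set $\theta=1/(\epsilon q^2n)$, and call a link *heavy* if $w_l>\theta$. Let $Y(A)$ be the largest size of a coverable set of heavy links in $A$. Since $\theta Y\le F$, (1) gives $\mathbb EY\le\epsilon qn$.

We claim that $\operatorname{Cov}(F,Y)\le\mathbb EF$. Write $\partial_lF=F(A\cup\{l\})-F(A\setminus\{l\})$, and define $\partial_lY$ likewise. Then $\partial_lF\ge0$ and $0\le\partial_lY\le1$. Reveal the links in order, and let $\mathbb E_l$ denote expectation given the arrivals at links before $l$. Orthogonality of martingale increments gives
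$$\operatorname{Cov}(F,Y)=\sum_lr_l(1-r_l)\,\mathbb E\big[\mathbb E_l\partial_lF\cdot\mathbb E_l\partial_lY\big]\le\mathbb E\sum_{l\in A}\partial_lF\le\mathbb EF.$$
For the last inequality, fix a set attaining $F(A)$. Deleting $l$ from $A$ loses at most $w_l$ if $l$ is in that set, and nothing otherwise.

The weight delivered on heavy links is at most $F_n$ when $Y\le n$, and is always at most $F$. Its expectation is therefore at most
$$\mathbb EF_n+\frac{\mathbb E[FY]}n\le2\epsilon+\frac{\epsilon qn+1}{qn}\le4\epsilon.$$
Finally, put $r_0=\epsilon/(\theta K)$. Links with $w_l\le\theta$ and $r_l<r_0$ contribute at most $\epsilon$. ∎

The sets constructed below lie in $\mathcal K'$, except for the arrival sets $A$ and $A'$.

#### Step 2: Sampling one schedule

Simulate a frame of an optimal rule, with arrival set $A'$. Generate the channel outcomes from independent geometric variables $T_l$ of mean $1/q$, so that link $l$ succeeds on its $T_l$-th attempt. Let $M_1,\dots,M_D$ be the resulting schedules, restricted to $\mathcal K'$.

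Define the *load* of a set by $k(M)=\sum_{l\in M}1/r_l$. Then
$$\sum_ik(M_i)\le Z:=\sum_{l\in A'\cap\mathcal K'}T_l/r_l.$$
If $Z>(1+\epsilon)K/q$, replace all the $M_i$ by the empty set.

This replacement is rare. Choose $y_0=y_0(\epsilon,q)>0$ such that $\mathbb Ee^{yT_l}\le1+(1+\epsilon/2)y/q$ for $0\le y\le y_0$. With $t=y_0r_0$, independence gives $\mathbb Ee^{tZ}\le e^{(1+\epsilon/2)tK/q}$. The probability of replacement is thus at most $e^{-\Omega(Kr_0)}\le e^{-\Omega(\sqrt K/\ln K)}$.

Let $a_l$ count the sets $M_i$ that contain $l$ after the replacement, and put $x_l=\mathbb Ea_l$. Before the replacement, expected deliveries equal $q$ times expected attempts. The replacement removes attempts of total weight at most $\theta KD=O(K^2)$. Lemma 2 now yields
$$q\sum_lw_lx_l\ge1-6\epsilon,\qquad\mathbb E[a_l\mid A']\le\frac{\mathbf 1(l\in A')}q. \tag{5}$$

Set $\gamma=(1-12\epsilon)g$, and define
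$$f(M)=\epsilon+\sqrt{\frac{qD\,k(M)}K},\qquad\rho(M)=\frac\gamma{f(M)}.$$
By Cauchy–Schwarz, $\sum_if(M_i)\le(1+2\epsilon)D$. Select index $i$ with probability $f(M_i)/((1+2\epsilon)D)$ and put $S=M_i$. With the remaining probability, put $S=\emptyset$. Writing $\rho=\rho(S)$ and $\bar\rho=\gamma/\epsilon$, we have
$$\rho\le\bar\rho=o(1),\qquad\rho^2k(S)\le\frac{\gamma^2K}{qD}, \tag{6}$$
$$\mathbb E\big[\rho\,\mathbf 1(l\in S)\mid A'\big]=\frac{\gamma\,\mathbb E[a_l\mid A']}{(1+2\epsilon)D}. \tag{7}$$

Let $\eta_l=(1-\epsilon)r_l$. Form $J\subseteq S$ by keeping each $l\in S$ independently with probability
$$\pi_l=\frac{[\rho-\eta_l]^+}{1-\eta_l}\le\rho.$$
Let $N$ be an independent product set with densities $\eta_l$. Given $S$, the union $J\cup N$ is a product set. Its density is $\max\{\rho,\eta_l\}$ for $l\in S$ and $\eta_l$ otherwise.

#### Step 3: Fitting independent samples into one frame

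**Lemma 3.** There is a coupling of independent copies $J_1,\dots,J_D$ of $J$ with a product set $B$ of densities $\beta_l=\epsilon r_l$ such that
$$\mathbb E\Big|\bigcup_jJ_j\setminus B\Big|=O(g^3KL).$$

*Proof.* We first place $J$ inside a sparse product set. Keep each link of $A'\cap\mathcal K'$ with probability $\bar\rho$, using fresh coins. The result $R$ is a product set with densities $\bar\rho r_l=\alpha\beta_l$, where $\alpha=\gamma/\epsilon^2\le1/2$. We can generate $J$ by keeping each $l\in S\cap R$ with probability $\pi_l/\bar\rho$. By (5) and (7),
$$\Pr[l\in J\mid R]\le\frac{\epsilon}{qD}\,\mathbf 1(l\in R). \tag{8}$$

Now draw $B$, and construct the $J_j$ in order. At step $j$, write $J_{<j}=(J_1,\dots,J_{j-1})$ and put
$$y_l=\Pr\big[l\in B\mid J_{<j},\ B\cap\{1,\dots,l-1\}\big].$$
Draw $U_l$ uniformly from $[0,y_l]$ if $l\in B$, and uniformly from $(y_l,1]$ otherwise. Given $J_{<j}$ and the earlier $U$'s, the variable $U_l$ is uniform on $[0,1]$. Hence
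$$R_j=\{l:U_l\le\alpha\beta_l\}$$
has the law of $R$ and is independent of $J_{<j}$. Using fresh coins, draw $J_j$ from the law of $J$ given $R=R_j$. The sets $J_j$ are then independent copies of $J$.

We have $\Pr[l\in R_j\setminus B]=\mathbb E[\alpha\beta_l-y_l]^+$. For $y\le\beta/2$,
$$d(y\|\beta)\ge y\ln(y/\beta)+\beta-y\ge\tfrac12(1-\ln2)\beta\ge\beta/7.$$
Since $\alpha\le1/2$, it follows that $[\alpha\beta-y]^+\le7\alpha\,d(y\|\beta)$ for every $y\in[0,1]$. As $B$ is a product set, the chain rule gives
$$\mathbb E|R_j\setminus B|\le7\alpha\sum_l\mathbb E\,d(y_l\|\beta_l)=7\alpha\,I(B;J_{<j})\le7\alpha D\,H(J).$$
Given $R_j$, the set $J_j$ is independent of $B$. Applying (8) and summing over $j$, we obtain
$$\sum_j\mathbb E|J_j\setminus B|=O\big(gD\,H(J)\big).$$

It remains to bound $H(J)$. A link can belong to $J$ only if $\eta_l<\bar\rho$, which implies $r_l\le2\bar\rho$. By (5) and (7), every link therefore satisfies $\Pr[l\in J]\le\xi:=2g^2/(\epsilon qD)$. Subadditivity of entropy gives
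$$H(J)\le K\xi\ln(e/\xi)=O(g^2KL/D).\qquad∎$$

Using fresh coins, attach to each $J_j$ a set $S_j$ drawn from the law of $S$ given $J=J_j$. The pairs $(S_j,J_j)$ are independent copies of $(S,J)$. Draw $N$ independently of these pairs and of $B$, and put
$$W=N\cup J_1\cup\dots\cup J_D.$$

The set $B\cup N$ is a product set with densities at most $r_l$. Add links to it independently to obtain a set $A$ with the true arrival law. Then $W\setminus A\subseteq\bigcup_jJ_j\setminus B$. Lemmas 2 and 3 and the hypothesis $gL^2\le1/C$ give
$$\mathbb E\,w(W\setminus A)\le\theta\cdot O(g^3KL)=O(g^2L^2)=o(g). \tag{9}$$

#### Step 4: The weight covered by the samples

**Lemma 4.** $q\,\mathbb E\,w\big(W\cap\bigcup_jS_j\big)\ge(1-21\epsilon)g$.

*Proof.* Fix $l\in\mathcal K'$, and let $\sigma=\Pr[l\in S]$ and $\tau=\Pr[l\in J]$. Conditioning on whether $l\in N$ gives
$$P_l:=\Pr\Big[l\in W\cap\bigcup_jS_j\Big]=\eta_l\big(1-(1-\sigma)^D\big)+(1-\eta_l)\big(1-(1-\tau)^D\big).$$
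By (5) and (7), $D\tau\le\gamma/q\le\epsilon$ and
$$\eta_l\sigma+(1-\eta_l)\tau=\mathbb E\big[\max\{\rho,\eta_l\}\mathbf 1(l\in S)\big]\ge\frac{\gamma x_l}{(1+2\epsilon)D}.$$

We use the inequality $1-(1-z)^D\ge(1-\epsilon)\min\{Dz,\epsilon\}$, valid for $z\in[0,1]$. If $D\sigma\le\epsilon$, it gives $P_l\ge(1-3\epsilon)\gamma x_l$. If $D\sigma>\epsilon$, it gives
$$P_l\ge(1-\epsilon)^2\epsilon r_l\ge\gamma r_l/q\ge\gamma x_l.$$
Multiply by $qw_l$, sum over $l$, and apply (5). ∎

#### Step 5: Finding the samples in a short list

For finite random variables $X,Z$ and $t\ge1$, define
$$\Delta_t(X;Z)=\sum_{x,z}\big[\Pr(x,z)-t\Pr(x)\Pr(z)\big]^+.$$
This quantity cannot increase when $Z$ is processed using randomness independent of $(X,Z)$, because $[\cdot]^+$ is subadditive and positively homogeneous.

**Lemma 5.** For $t=m^{1-\epsilon}$, we have $\Delta_t(S;J\cup N)\le2m^{-\epsilon^2}$.

*Proof.* Let $Q$ be the law of $N$. Let $P_S$ be the law of $J\cup N$ given $S$, and let $P$ be its unconditional law. For fixed $S$, the sum $\sum_zP_S(z)^{1+\epsilon}Q(z)^{-\epsilon}$ factors over links. The factor of $l$ equals one unless $l\in S$ and $\eta_l<\rho$.

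For such a link, write $\eta=\eta_l$ and $u=\eta/\rho$. Its factor is
$$\rho u^{-\epsilon}+(1-\rho)\Big(1-\frac{\rho-\eta}{1-\eta}\Big)^\epsilon\le1+\rho\big(u^{-\epsilon}-1-\epsilon(1-u)\big)+\epsilon\rho^2,$$
where we used $(1-y)^\epsilon\le1-\epsilon y$. Taylor's formula gives
$$u^{-\epsilon}-1\le\epsilon\ln(1/u)+\tfrac12\epsilon^2u^{-\epsilon}\ln^2u.$$
Moreover, $u^{1-\epsilon}\ln^2u\le\sqrt u\ln^2u<4$ and $\eta<\bar\rho\le\epsilon$. Since $\rho=u\rho^2/\eta$, the factor is at most
$$1+\frac{\epsilon\rho^2}{\eta}\Big(u\big(\ln\tfrac1u-1+u\big)+3\epsilon\Big)\le\exp\Big(\epsilon(\kappa+3\epsilon)\frac{\rho^2}\eta\Big).$$

By (6) and the definition of $g$, the logarithm of the product is at most
$$\epsilon\ln m\cdot\frac{(1+3\epsilon/\kappa)(1-12\epsilon)^2}{1-\epsilon}\le\epsilon(1-3\epsilon)\ln m.$$
With all ratios evaluated at $J\cup N$, Markov's inequality yields
$$\Pr\big[P_S/Q>m^{1-2\epsilon}\big]\le m^{-\epsilon^2},\qquad\Pr\big[Q/P>m^\epsilon\big]\le m^{-\epsilon}.$$
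The claim follows because $\Delta_t\le\Pr[P_S/P>t]$. ∎

**Lemma 6.** Consider a list of $n$ independent copies of $X$, drawn independently of $Z$. From $Z$ and the list, one can generate $X'$ such that $(X',Z)$ has the law of $(X,Z)$ and
$$\Pr[X'\text{ is not in the list}]\le\Delta_t(X;Z)+t/n.$$

*Proof.* Given $Z=z$, put $\nu(x)=\min\{\Pr(x\mid z),t\Pr(x)\}$ and $c=\sum_x\nu(x)$. Extend the list to an infinite i.i.d. sequence, and accept an entry $x$ with probability $\nu(x)/(t\Pr(x))$. Each entry is accepted with probability $c/t$, and the first accepted entry has law $\nu/c$.

With probability $c$, output that entry. Otherwise, sample from $(\Pr(\cdot\mid z)-\nu)/(1-c)$. The output has law $\Pr(\cdot\mid z)$. It lies outside the original list with probability at most
$$1-c+ce^{-cn/t}\le1-c+t/n.$$
Finally, $\mathbb E[1-c]=\Delta_t(X;Z)$. ∎

*Completing the proof.* Before the frame, draw $D$ independent sublists, each with $\lfloor m/D\rfloor$ independent copies of $S$. Let $\mathcal L$ be their union. After observing $A$, the scheduler proceeds as follows.

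1. It draws $W$ from its conditional law given $A$ under the coupling of Step 3.
2. For $j=1,\dots,D$, it applies Lemma 6 to sublist $j$ and the input $(W,S'_1,\dots,S'_{j-1})$ to obtain $S'_j$. The target joint law is that of $S_j$ and $Z_j=(W,S_1,\dots,S_{j-1})$.
3. If every $S'_j$ is in $\mathcal L$, it schedules the nonempty links of $S'_j$ in slot $j$. Otherwise it idles.

Sublist $j$ is independent of its input. By induction, $(W,S'_1,\dots,S'_D)$ has the law of $(W,S_1,\dots,S_D)$. The pair $(A,W)$ also has the same law as in Step 3.

The variable $Z_j$ is a function of $J_j\cup N$ and of the pairs $(S_i,J_i)$ with $i\ne j$. Those pairs are independent of $(S_j,J_j,N)$. Lemma 5 therefore gives $\Delta_t(S_j;Z_j)\le2m^{-\epsilon^2}$ for $t=m^{1-\epsilon}$. The scheduler idles with probability at most
$$D\big(2m^{-\epsilon^2}+2Dm^{-\epsilon}\big)\le4D^2m^{-\epsilon^2}.$$
Idling loses weight at most $\theta K$. By (4) and $m\ge K^C$, the expected loss is $o(g)$.

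If the scheduler does not idle, each link of $A\cap\bigcup_jS'_j$ is attempted at least once, and is delivered with probability at least $q$. Also,
$$w\Big(A\cap\bigcup_jS'_j\Big)\ge w\Big(W\cap\bigcup_jS'_j\Big)-w(W\setminus A).$$
By Lemma 4 and (9), the expected delivered weight is at least $(1-21\epsilon)g-o(g)$. Since $\mathcal L$ is independent of $A$, some realization of $\mathcal L$ satisfies (3). ∎

### C. Proof of Proposition 1: A Fixed List

Put $x=\max\{1,\sqrt{K/(sD)}\}$. Repeatedly remove an independent set of at least $sx$ links from the graph, until none remains. At most $K/(sx)\le Dx$ sets are removed. List these sets, together with all independent sets of size at most $s$. The list has the stated size.

Any independent set has fewer than $sx$ links outside the removed sets. These links can be covered by $\lceil x\rceil\le2x$ small sets. Hence a coverable set is covered by at most $3Dx$ listed sets.

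Apply this to a set attaining $F(A)$, and assign each of its links to one listed set that contains it. Sending the $D$ heaviest pieces delivers expected weight at least $qF(A)/(3x)$. The claim follows from (1) and Lemma 1. ∎

### D. Proof of Theorem 3: Coloring

For the first part, write $c_l=w_l(t)q_l(t)$, and let $\phi_l$ be the probability that link $l$ is scheduled. The expected gain is $\mathcal G=\sum_lc_l\phi_l$. We use two facts from [1].

- Suppose that a Markov policy satisfies $\sum_{l\in M}c_l(1-\phi_l)\le a\mathcal G$ in every state, for every maximal schedule $M$. Then $\gamma^\star\ge1/(1+a)$ [1, Lemma 5 and Proposition 3].
- The randomization rule FAMIX-MS, applied to at most $\chi$ schedules $M_i$, selects them with probabilities $\pi_i$ satisfying $c(M_i)(1-\pi_i)\le(1-1/\chi)\mathcal G$ for all $i$ [1, proof of Theorem 2].

The schedules given by the coloring cover all nonempty links, and $\phi_l\ge\pi_i$ for $l\in M_i$. Thus every maximal schedule $M$ satisfies
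$$\sum_{l\in M}c_l(1-\phi_l)\le\sum_ic(M_i)(1-\pi_i)\le(\chi-1)\mathcal G.$$
This gives $\gamma^\star\ge1/\chi$.

For the second part, let every link receive a packet with the given deadline in every slot. In each slot, choose one link uniformly and independently in each of the $n=K/\chi$ cliques. The chosen links have $q_l(t)=1$, and all others have $q_l(t)=0$. Scheduling the chosen links delivers $n$ packets per slot and serves every link at rate $1/\chi$.

For a policy confined to the list, apply (2) with $r=1/\chi$ and $t=\chi\sqrt{(\ln m)/K}\le1$. Since $e^t-1\le t+t^2$, its expected deliveries per slot are at most
$$n\Big(\frac1\chi+\frac t\chi+\frac{\ln m}{nt}\Big)=n\Big(\frac1\chi+2\sqrt{\frac{\ln m}K}\Big).$$
Taking equal requirements on all links proves the bound. ∎

## V. Conclusion

For independent frame-based traffic, we found the best worst-case efficiency ratio available from $m$ schedules. It is asymptotic to $2.485\ldots\sqrt{qD\ln m/K}$ in the range of Corollary 1, and is determined within $O(\sqrt{\ln K})$ whenever $m\ge K^3$. Under general Markov traffic and fading, coloring is asymptotically optimal among fixed lists of subexponential size when the number of colors is fixed.

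We leave open whether the condition on $gL^2$ can be relaxed to $g\to0$, and whether the logarithmic loss can be removed for correlated arrivals.

## References

[1] C. Tsanikidis and J. Ghaderi, "Randomized scheduling of real-time traffic in wireless networks over fading channels," arXiv:2101.04815, 2021.

[2] C. Tsanikidis and J. Ghaderi, "On the power of randomization for scheduling real-time traffic in wireless networks," arXiv:2001.05146, 2020.

[3] I.-H. Hou, V. Borkar, and P. R. Kumar, "A theory of QoS for wireless," in *Proc. IEEE INFOCOM*, 2009.

[4] J. J. Jaramillo and R. Srikant, "Optimal scheduling for fair resource allocation in ad hoc networks with elastic and inelastic traffic," in *Proc. IEEE INFOCOM*, 2010.

[5] X. Kang, W. Wang, J. J. Jaramillo, and L. Ying, "On the performance of largest-deficit-first for scheduling real-time traffic in wireless networks," *IEEE/ACM Trans. Networking*, vol. 24, no. 1, pp. 72–84.

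[6] U. Feige and S. Jozeph, "Demand queries with preprocessing," in *Proc. ICALP*, 2014.

[7] A. Bazzi, S. Fiorini, S. Pokutta, and O. Svensson, "No small linear program approximates vertex cover within a factor $2-\varepsilon$," arXiv:1503.00753, 2015.

[8] A. Barvinok, "Thrifty approximations of convex bodies by polytopes," arXiv:1206.3993, 2012.

[9] A. Lapidoth, A. Malär, and L. Wang, "Covering point patterns," arXiv:1102.3080, 2011.

[10] S. Dughmi, Y. H. Kalayci, and N. Patel, "On sparsification of stochastic packing problems," arXiv:2211.07829, 2022.

[11] K. Marton, "A simple proof of the blowing-up lemma," *IEEE Trans. Information Theory*, vol. 32, no. 3, 1986.

[12] E. Mossel, J. Niles-Weed, N. Sun, and I. Zadik, "A second moment proof of the spread lemma," arXiv preprint, 2022.

[13] P. Harsha, R. Jain, D. McAllester, and J. Radhakrishnan, "The communication complexity of correlation," *IEEE Trans. Information Theory*, vol. 56, no. 1, 2010.
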